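\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sign}
\def\R{\mathbb{R}}

\newenvironment{pf}%
{\smallskip\par\noindent\textbf{Proof: }}%
{\hspace*{\fill}\rule{6pt}{6pt}\par\smallskip}

\title{Periodic Behaviors in Constrained\\ Multi-agent Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of two theorems of Yang, Meng, Dimarogonas
and Johansson on identical discrete-time agents with saturated inputs, coupled
through a connected undirected graph with at least two nodes. Double integrators
have a nonconstant periodic solution if the feedback gains satisfy
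$0<\alpha<\beta<\frac32\alpha$, and a family of planar neutrally stable agents has
one of period four under a gain condition involving the edge weights. We reduce
both statements to one agent, driven by a constant input, over half a period. The
first theorem then follows from one polynomial identity, with the original bound
on the period, and the second from a rotation by a right angle.
\end{abstract}

\section{Introduction}

Actuator saturation can lock a network of diffusively coupled agents into a
permanent oscillation. For a single discrete-time plant under saturated linear
feedback, periodic solutions were constructed in \cite{yss} for the double
integrator and in \cite{yssj} for a particular neutrally stable system.

For networks, Yang, Meng, Dimarogonas and Johansson \cite{ymdj} gave conditions on
the gains under which both kinds of agents oscillate on a connected undirected
graph; see also their related papers \cite{cdc,tcas}. Their main theorem concerns
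double integrators. Its proof computes the trajectories of two groups of agents on
two time intervals, compares the inputs at different times edge by edge, and then
solves a system of two-sided inequalities for the initial positions. The neutrally
stable case has a separate three-step proof.

This paper makes two simplifications: 1) one short induction removes the network
and the second half of the period for both models, and 2) one identity, with a
term for each inequality in $0<\alpha<\beta<\frac32\alpha$, verifies all the
saturation constraints of the double integrator at once. There are no cases to
distinguish and no inequalities to solve for the initial states. The gain
conditions and the periods are those of \cite{ymdj}, and no external result is
used. Our comparison is with the proofs in \cite{ymdj}. We know of no shorter
ones, although we have not been able to examine the proofs in
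\cite{yss,cdc,tcas}.

Several ingredients are not new. The grouping of agents by the parity of their
distance to a root and the square-wave inputs come from \cite{ymdj}, and our
solutions are among those found there. Looking for an orbit that changes sign
after half a period is classical for relay feedback \cite{tsypkin}; see \cite{tgc}
for recent work in discrete time. States that agree up to sign are studied under
the name of anti-synchrony in \cite{nss}. What we add is the observation that
imposing both symmetries from the start leaves only the identity
\eqref{identity} to check.

\section{Preliminaries and Notations}

The agents are the nodes $\mathcal V=\{1,\dots,N\}$ of an undirected graph
$\mathcal G$ with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. Nodes $i$ and $j$ are
neighbors, and $(i,j)$ is an edge, when $a_{ij}>0$. We write $d(i,j)$ for the least
number of edges in a path from $i$ to $j$. Time is indexed by $k=0,1,2,\dots$, and
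a pair $(x,v)$ is read as a column vector. The saturation function is
$\sigma(u)=\max\{-1,\min\{1,u\}\}$.

\section{Two Multi-agent Models}

Agent $i\in\mathcal V$ has state $z_i=(x_i,v_i)\in\R^2$ and obeys
\begin{equation}\label{loop}
z_i(k+1)=Az_i(k)+B\sigma(u_i(k)),\qquad
u_i(k)=\sum_{j\in\mathcal V}a_{ij}K\bigl(z_j(k)-z_i(k)\bigr),
\end{equation}
where $B=(0,1)$ and $K=[\,\alpha\;\;\beta\,]$ is the row of feedback gains. The
double integrator model has
\begin{equation}\label{di}
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},
\end{equation}
and the neutrally stable model has
\begin{equation}\label{ns}
A=\begin{bmatrix}0&1\\-1&2a\end{bmatrix},\qquad 0<|a|<1 .
\end{equation}

\begin{assumption}\label{ass}
There are $N\ge2$ agents, and $\mathcal G$ is connected.
\end{assumption}

The requirement $N\ge 2$ is implicit in \cite{ymdj}. Since the zero solution is
periodic for any gains, we state explicitly the stronger property that is
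established there and that we prove here.

\begin{definition}
A solution of \eqref{loop} is a \emph{saturated periodic solution of least period}
$T$ if $|u_i(k)|\ge1$ for all $i$ and $k$, and $T$ is the least positive integer
such that $z_i(k+T)=z_i(k)$ for all $i$ and $k$.
\end{definition}

\section{Main Results}

Following \cite{ymdj}, give agent $i$ the sign $s_i=(-1)^{d(i,1)}$, and let $\bar a$
be the least weight of an edge whose ends have opposite signs. Every agent has a
neighbor of the opposite sign: take any neighbor if $i=1$, and the next node on a
shortest path to $1$ otherwise. Hence
\begin{equation}\label{weight}
w_i:=\sum_{j:\,s_j=-s_i}a_{ij}\;\ge\;\bar a>0,\qquad i\in\mathcal V .
\end{equation}
The following lemma serves both models.

\begin{lemma}\label{lem}
Let Assumption \ref{ass} hold and let $m\ge1$. Suppose that
$z(0),\dots,z(m)\in\R^2$ satisfy $z(m)=-z(0)$ and
\begin{equation}\label{half}
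z(k+1)=Az(k)+B,\qquad -2Kz(k)\ge\frac1{\bar a},\qquad k=0,\dots,m-1 .
\end{equation}
Then the initial states $z_i(0)=s_iz(0)$ give a saturated periodic solution of
\eqref{loop} of least period $2m$.
\end{lemma}

\begin{pf}
If $z_i(k)=s_iz(k)$ for all $i$ at some time $k<m$, then by \eqref{weight} and
\eqref{half},
\[
s_iu_i(k)=\sum_{j}a_{ij}(s_is_j-1)\,Kz(k)=-2w_iKz(k)\ge1 .
\]
Thus $\sigma(u_i(k))=s_i$ and $z_i(k+1)=s_iz(k+1)$. By induction,
$z_i(m)=-z_i(0)$ for all $i$. The closed loop \eqref{loop} is time-invariant and
odd, so $z_i(k+m)=-z_i(k)$ and $u_i(k+m)=-u_i(k)$ for all $i$ and $k$. The solution
is therefore saturated and has period $2m$. It has no shorter period, because
$u_i$ changes sign exactly once every $m$ steps.
\end{pf}

\subsection{Double Integrator Case}

The first result is \cite[Theorem 1]{ymdj}, together with the bound on the period
obtained in its proof.

\begin{theorem}\label{thm1}
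Let Assumption \ref{ass} hold, let $A$ be given by \eqref{di}, and let
\begin{equation}\label{gain1}
0<\alpha<\beta<\tfrac32\alpha .
\end{equation}
Then \eqref{loop} has a saturated periodic solution of least period $2m$ for every
positive integer
\begin{equation}\label{mbound}
m\ge\frac{4(\alpha-\beta)+2/\bar a}{3\alpha-2\beta}.
\end{equation}
\end{theorem}

\begin{pf}
For $k=0,\dots,m$, define $z(k)=(x(k),v(k))$ by
\[
x(k)=\frac m4-\frac{k(m+1-k)}2,\qquad v(k)=k-\frac m2 .
\]
Then $x(k+1)=x(k)+v(k)$, $v(k+1)=v(k)+1$, and $z(m)=(-\frac m4,\frac m2)=-z(0)$.
Comparing the coefficients of $\alpha$ and of $\beta$ shows that
\begin{equation}\label{identity}
-2Kz(k)=\alpha\,k(m-1-k)+2(\beta-\alpha)(m-k)+\bigl(\tfrac32\alpha-\beta\bigr)m .
\end{equation}
For $0\le k\le m-1$, by \eqref{gain1}, the right-hand side is at least
\[
\mu:=2(\beta-\alpha)+\bigl(\tfrac32\alpha-\beta\bigr)m ,
\]
and \eqref{mbound} says exactly that $\mu\ge1/\bar a$. Lemma \ref{lem} applies.
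\end{pf}

\begin{remark}
The sequence $z(k)$ need not be guessed. Under the constant input $1$, the
requirement $v(m)=-v(0)$ forces $v(0)=-m/2$, and then $x(m)=-x(0)$ forces
$x(0)=m/4$.
\end{remark}

\begin{remark}\label{family}
Although Theorem \ref{thm1} does not need it, the whole family of initial states
in \cite[Remark 2]{ymdj} follows by translation. In our notation that family is
$z_i(0)=s_iz(0)+(c_i,0)$, where, on each edge $(i,j)$,
\begin{equation}\label{offset}
c_i=c_j\ \text{ if } s_i=s_j,\qquad
\alpha|c_i-c_j|\le\mu-\frac1{a_{ij}}\ \text{ if } s_i\ne s_j .
\end{equation}
Add $c_i$ to $x_i(k)$, for all $i$ and $k$, in the solution just constructed. An
edge with $s_i=s_j$ still contributes zero to $u_i(k)$. The contribution of any
other edge had the sign of $u_i(k)$ and modulus at least $a_{ij}\mu$, and it changes
by at most $a_{ij}\mu-1$. So every input remains saturated with the same sign. Since
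$A$ fixes $(c_i,0)$, the translated sequence is again a periodic solution.
\end{remark}

\subsection{Neutrally Stable System Case}

The second result is \cite[Theorem 2]{ymdj}.

\begin{theorem}\label{thm2}
Let Assumption \ref{ass} hold, let $A$ be given by \eqref{ns}, and let
\begin{equation}\label{gain2}
|\alpha|\le\sgn(a)\Bigl(\beta-\frac a{\bar a}\Bigr).
\end{equation}
Then \eqref{loop} has a saturated periodic solution of least period $4$.
\end{theorem}

\begin{pf}
On the line $v=-\frac1{2a}$, the map $z\mapsto Az+B$ is the rotation
$(x,v)\mapsto(v,-x)$. It therefore takes each of the first two points in the list
\[
z(0)=\tfrac1{2a}(1,-1),\qquad z(1)=\tfrac1{2a}(-1,-1),\qquad
z(2)=\tfrac1{2a}(-1,1)=-z(0)
\]
to the next. We have $-2Kz(0)=(\beta-\alpha)/a$ and $-2Kz(1)=(\beta+\alpha)/a$. Both
are at least $1/\bar a$, since \eqref{gain2} divided by $|a|$ reads
$\beta/a-|\alpha/a|\ge1/\bar a$. Lemma \ref{lem} applies with $m=2$.
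\end{pf}

\begin{remark}
The proofs use $\bar a$ only through \eqref{weight}. Both theorems therefore remain
true with $\bar a$ replaced by $\min_i w_i$, which is at least as large.
\end{remark}

\section{Illustrative Examples}

The two examples simulated in \cite{ymdj} can now be checked by hand. Their network
has seven agents, with $s_i=1$ for $i\in\{1,5,6,7\}$, $s_i=-1$ for $i\in\{2,3,4\}$,
and $1/\bar a=2$.

\subsection{Double Integrator Case}

For $\alpha=0.4$ and $\beta=0.42$, the least $m$ allowed by \eqref{mbound} is $11$,
and \eqref{identity} becomes
\[
-2Kz(k)=0.4\,k(10-k)+0.04\,(11-k)+1.98\ \ge\ 2.02,\qquad k=0,\dots,10 .
\]
The initial states $z_i(0)=s_i(2.75,-5.5)$ thus give period $22$. On an edge of
weight $0.5$ with $s_i=1$ and $s_j=-1$, condition \eqref{offset} reads
$5.45\le x_i(0)-x_j(0)\le5.55$, which is the interval reported in \cite{ymdj}.

\subsection{Neutrally Stable System Case}

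For $a=\frac12$, $\alpha=-0.5$ and $\beta=2$, we get $-2Kz(0)=5$ and $-2Kz(1)=3$, both
above $2$. The agents with $s_i=1$ cycle through $(1,-1)$, $(-1,-1)$, $(-1,1)$,
$(1,1)$, and the others always occupy the opposite corner of this square.

\section{Conclusion}

On a connected undirected graph with at least two nodes, a saturated periodic
solution exists as soon as the constant input $1$ steers one agent from a point to
its negative, with every step starting in the half-plane $-2Kz\ge1/\bar a$. Under
the gain conditions of \cite{ymdj}, such a path is an arc of a parabola for the
double integrator and two sides of a square for the neutrally stable model. The
stability of these solutions is not addressed here.

\end{document}
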